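# Supervised Hybrid Angle Control and a Sharp 2/π Loading Limit for Global Stability of Hybrid AC/DC Grids with Star-Shaped Multi-Machine Areas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under suitable damping conditions, hybrid angle control stabilizes non-synchronous hybrid ac/dc grids almost globally when each ac area is aggregated into one machine. We determine what a converter can guarantee when its area contains many machines that can slip against each other. We consider classical machine models, each tied by its own lossy feeder to a converter-formed bus whose voltage never exceeds its nominal magnitude. The dc grid is assumed to ride through power swings. If no feeder is loaded beyond $2/\pi$ of its transfer limit, then hybrid angle control, with a small dc gain and a supervisor that measures the rotor states of its area, makes the operating point globally asymptotically stable. This holds for any number of machines and all positive inertias and dampings. The constant is sharp: above it, there are two-machine areas in which no controller can stop pole slipping from an open set of states. When damping is uniform within each area, global stabilization is possible for all inertias if and only if the loadings in each area differ by at most $4/\pi$. Global convergence persists under sufficiently fast line and turbine dynamics.

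## I. Introduction

In a hybrid ac/dc grid, non-synchronous ac areas exchange power through interlinking converters (ILCs) and a dc network. Tayyebi and Dörfler [1] proved that hybrid angle control (HAC) [2] stabilizes such a grid almost globally under decentralized conditions. They represent each area by one center-of-inertia (COI) machine, and they leave its decomposition into distributed generators as an open task.

Aggregation hides the main large-signal failure of an ac grid, namely that its machines lose synchronism with each other. A loaded machine with enough inertia can slip poles forever [3]. If one machine runs fast and an equal one runs slow, the COI angle need not move, and HAC does not react. Moreover, the converter has only one voltage with which to act on all the machines. So the first question is whether *any* converter control can recover a global guarantee, and up to what loading.

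Almost global stability is known for one machine on an infinite bus [4], [5], and global synchronization for lossless networks [6], under conditions that involve damping and inertia. The design in [7] actuates every machine and, under a damping condition, ensures convergence to the critical set of a network potential. The multi-machine results in [8], [9] are local or concern linearized models. Resynchronization has been studied by simulation and phase-plane methods [10], and abrupt phase rotations have been proposed to improve transient stability [11]. We know of no earlier sharp limit that holds for every controller.

We find this limit for star-shaped areas of classical machines around a converter-formed bus. It equals $2/\pi$ of the transfer limit, which is a load angle of about $39.5^\circ$. Up to this loading, one converter can resynchronize any number of machines from any state (Theorem 1). Beyond it, two machines can defeat every controller (Theorem 2). Under a ride-through assumption on the dc grid, we then obtain global asymptotic stability of the whole grid without communication between areas (Theorem 3). Our ac circuit model is coarser than that of [1]: the bus voltage is ideally regulated, and line and turbine dynamics are covered only when they are fast (Corollary 2).

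The proof borrows four ideas. Removing a fixed energy per switching event is the principle of the Stark decelerator [12]. The shooting argument between two barriers is Ważewski's method [13]. Separating oscillators by their responses to a common input is familiar from ensemble control [14], and supervisors that join local and global controllers are standard [15]. The new ingredient is a single sequence of phase jumps that supplies barriers for all machines at once, right up to the limit.

## II. Hybrid AC/DC Grid Model Description

There are $n$ areas, each with one ILC. We label areas by $a,b$ and drop the label when only one area is discussed. We write $\mathrm j$ for the imaginary unit, $\mathbb T=\mathbb R/2\pi\mathbb Z$, and $\mathbb D$ for the closed unit disc in $\mathbb C$.

### A. Non-synchronous multi-machine AC areas

An area has $N\ge1$ machines and its own nominal frequency $\omega_{\rm r}$. In the frame that rotates at $\omega_{\rm r}$, machine $k$ obeys

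$$\dot\theta_k=\omega_k,\qquad J_k\dot\omega_k=P_{{\rm m},k}-D_k\omega_k-P_{{\rm e},k}.\tag{1}$$

Here $J_k>0$ is the inertia and $P_{{\rm m},k}$ is the constant mechanical input. As in [2], $D_k>0$ lumps damping and governor droop. The internal voltage phasor $e_k$ has constant magnitude and turns with $\theta_k$.

### B. AC feeders

Each machine is tied to the ILC bus by its own passive reciprocal two-port. This feeder may contain the stator impedance, lossy lines, and impedance loads. Let $Y_k\neq0$ be its transfer admittance. We write the bus voltage phasor as $Vu$, where $V$ is the nominal magnitude and $u\in\mathbb D$. After a constant shift of $\theta_k$,

$$P_{{\rm e},k}=P_{0,k}-K_k\operatorname{Im}(ue^{-\mathrm j\theta_k}),\qquad K_k\triangleq V|e_k||Y_k|,$$

where $P_{0,k}$ is constant and $K_k$ is the transfer limit. Define

$$M_k\triangleq \frac{J_k}{K_k},\qquad d_k\triangleq\frac{D_k}{K_k},\qquad \rho_k\triangleq\frac{P_{{\rm m},k}-P_{0,k}}{K_k},\qquad \nu_k\triangleq\frac{\rho_k}{d_k}.$$

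Then (1) becomes

$$M_k\ddot\theta_k+d_k\dot\theta_k=\rho_k+\operatorname{Im}(ue^{-\mathrm j\theta_k}),\qquad k=1,\dots,N.\tag{2}$$

We call $\rho_k$ the *loading*. It is positive for an exporting feeder and negative for an importing one. Under $u=0$, the speed $\omega_k$ tends to $\nu_k$. An area has *uniform damping* if all its $d_k$ are equal.

### C. Interlinking DC-AC converters

The ILC forms the bus voltage from a command $m\in\mathbb D$. It compensates for variations of its dc voltage $v$ down to the level $v_{\min}>0$ at which the modulation saturates:

$$u=\sigma(v)\,m,\qquad \sigma(v)\triangleq\max\{-1,\min\{1,v/v_{\min}\}\}.\tag{3}$$

The power delivered to the feeders is

$$p=p_0|u|^2+\sum_kK_k\operatorname{Re}\big(\bar u\,e^{\mathrm j(\theta_k+\vartheta_k)}\big)$$

for constants $p_0\ge0$ and $\vartheta_k$. The ILC draws the dc current $i=p/v$, which extends continuously to $v=0$ by (3). In every state,

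$$|p|\le\bar p\triangleq p_0+\sum_kK_k,\qquad |i|\le I\triangleq\bar p/v_{\min}.\tag{4}$$

### D. Dynamic DC interconnections

For the dc sources, links, and lines we use the model of [1], with variables stacked over the areas:

$$\begin{aligned}\tau_{\rm dc}\,\dot i_{\rm g}&=i_{\rm r}-\kappa_{\rm dc}(v-v_{\rm r})-i_{\rm g},\\ C_{\rm dc}\,\dot v&=Bi_{\rm n}+i_{\rm g}-G_{\rm dc}v-i,\\ L_{\rm dc}\,\dot i_{\rm n}&=-B^\top v-R_{\rm dc}i_{\rm n}.\end{aligned}\tag{5}$$

The incidence matrix $B$ is arbitrary, and the other matrices are positive diagonal. With $i$ as input, (5) is an exponentially stable linear system.

## III. Hybrid Angle Control and Stability Analysis

We first state the nominal control law. We then determine which areas can be resynchronized, and finally we close the loop.

### A. Hybrid angle control for multi-machine areas

**Assumption 1 (Operating point).** In each area, $|\rho_k|<1$ for all $k$, and the headroom $\bar v\triangleq v_{\rm r}-v_{\min}$ is positive. Let $p^\star$ be the value of $p$ at $u=1$ and $\theta_k=\arcsin\rho_k$. The references $i_{\rm r}$ make $v_{\rm r}$ the steady-state voltage of (5) under the currents $i^\star_a=p^\star_a/v_{{\rm r},a}$.

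Let $\theta_{\rm c}$ be the converter angle. Define the errors

$$\hat\delta_k\triangleq\theta_{\rm c}-\theta_k+\arcsin\rho_k\in(-\pi,\pi],\qquad \hat x\triangleq(\hat\delta,\omega),\qquad \hat v\triangleq v-v_{\rm r}.$$

The *operating point* is the state with $\hat x=0$ in every area and (5) at its steady state. With the COI weights $\mu_k\triangleq J_k/\sum_lJ_l$, the HAC law of [1] reads

$$m=e^{\mathrm j\theta_{\rm c}},\qquad \dot\theta_{\rm c}=\eta\hat v-\gamma\sin\Big(\tfrac12\sum_k\mu_k\hat\delta_k\Big),\tag{6}$$

with gains $\gamma>0$ and $\eta\ge0$.

### B. Resynchronization analysis

Consider one area (2) with $|\rho_k|<1$ and piecewise continuous inputs $u(t)\in\mathbb D$. Given an initial state, let $\mathcal R\subset\mathbb T^N\times\mathbb R^N$ be the closure of the set of reachable states. By continuous dependence on initial conditions, $\mathcal R$ is forward invariant under every input.

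We call the area *resynchronizable* if, for every initial state, $\mathcal R$ contains the state with $\theta_k=\arcsin\rho_k$ and $\omega_k=0$ for all $k$.

Two machines are *twins* if their triples $(M_k,d_k,\rho_k)$ coincide. Let $\mathbb T_0\subset\mathbb T^N$ consist of the phase vectors whose entries agree on twins.

**Lemma 1 (Phase preparation).** *For every initial state and every $\psi\in\mathbb T_0$, the state $(\psi,\nu)$ belongs to $\mathcal R$.*

*Proof.* The set $Z\triangleq\{\varphi\in\mathbb T^N:(\varphi,\nu)\in\mathcal R\}$ is closed. We use the recurrence of linear flows: for every $h\in\mathbb R^N$ there are times $t_i\to\infty$ with $ht_i\to0$ in $\mathbb T^N$.

*Waiting.* The asymptotic phase $\Phi_k\triangleq\theta_k+M_k(\omega_k-\nu_k)/d_k$ satisfies

$$\dot\Phi_k=\nu_k+\operatorname{Im}(ue^{-\mathrm j\theta_k})/d_k.\tag{7}$$

Under $u=0$, the state at time $t$ is $(\Phi(0)+\nu t,\nu)+o(1)$. By recurrence, every state in $\mathcal R$ therefore satisfies

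$$\Phi+\nu t\in Z\quad\text{for all }t\in\mathbb R.\tag{8}$$

In particular, $Z$ is nonempty.

*A weak tone.* Start at $(\varphi,\nu)$ with $\varphi\in Z$. Fix $\tau>0$ and $\varpi\notin\{\nu_1,\dots,\nu_N\}$, and apply $u=\epsilon e^{\mathrm j\varpi t}$ for the time $T=\tau/\epsilon^2$.

For one machine, put $s=\nu-\varpi$, $x=\theta-\varpi t$, and $y=\omega-\nu$. Then $\dot x=s+y$ and $M\dot y+dy=-\epsilon\sin x$, so $|y|\le\epsilon/d$. Integrating

$$\tfrac{\mathrm d}{\mathrm dt}\big(\tfrac12M(s+y)^2-\epsilon\cos x\big)=-d\,y\,(s+y)$$

gives

$$s\int_0^Ty\,\mathrm dt=-\int_0^Ty^2\,\mathrm dt+O(\epsilon).$$

The function $\tilde y=-\epsilon\operatorname{Im}\big(e^{\mathrm jx}/(d+\mathrm jMs)\big)$ satisfies the equation for $y$ up to an error $O(\epsilon^2)$. Hence $y-\tilde y=O(\epsilon^2)+O(\epsilon e^{-td/M})$. Moreover, for any constant $c$,

$$s\int_0^T\cos(2x-c)\,\mathrm dt=\int_0^T(\dot x-y)\cos(2x-c)\,\mathrm dt=O(1/\epsilon).$$

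It follows that $\int_0^Ty^2\,\mathrm dt=\tau/\big(2(d^2+M^2s^2)\big)+O(\epsilon)$. The final state of the area is thus $(\varphi+\nu T-\tau h,\nu)+O(\epsilon)$, where

$$h_k^{-1}\triangleq2(\nu_k-\varpi)\big(d_k^2+M_k^2(\nu_k-\varpi)^2\big).$$

Apply (8) with $t=-T$ and let $\epsilon\to0$. This gives $Z-\tau h\subset Z$ for $\tau>0$, and recurrence extends the inclusion to all real $\tau$.

The cubic polynomial $\varpi\mapsto h_k^{-1}$ determines $(M_k,d_k,\rho_k)$. We can therefore fix $\varpi$ so that $h_k=h_l$ only for twins.

*Short pulses.* For $z\in\mathbb C^N$, define the vector field $X_z(\varphi)_k\triangleq\operatorname{Im}(z_ke^{-\mathrm j\varphi_k})/d_k$. Let $\mathcal C$ be the set of $z$ such that

$$\operatorname{dist}\big(\varphi+\epsilon X_z(\varphi),Z\big)=O(\epsilon^2)\quad\text{as }\epsilon\downarrow0,\text{ uniformly in }\varphi\in Z.$$

Rescaling $\epsilon$ and composing two steps shows that $\mathcal C$ is a convex cone. By (7) and (8), a constant input of duration $\epsilon$ shows that $(c,\dots,c)\in\mathcal C$ for $c\in\mathbb D$, and hence for all $c\in\mathbb C$.

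Translating by $-\tau h$ before the pulse and by $\tau h$ after it gives $(ce^{\mathrm j\tau h_k})_k\in\mathcal C$. Exponentials with distinct frequencies are linearly independent. Thus $\mathcal C$ contains every $z$ whose entries agree on twins.

Nagumo's theorem [16] states that a closed set is forward invariant under a Lipschitz field $X$ if, at each point $\varphi$ of the set, the distance from $\varphi+\epsilon X(\varphi)$ to the set is $o(\epsilon)$. Take $z_k=e^{\mathrm j\psi_k}$ with $\psi\in\mathbb T_0$. Then $Z$ is forward invariant under $\dot\varphi_k=\sin(\psi_k-\varphi_k)/d_k$.

Fix one $\varphi\in Z$. Its orbit tends to $\psi$ unless $\psi_k=\varphi_k+\pi$ for some $k$. So $Z$ contains a dense subset of $\mathbb T_0$, and hence all of it. ∎

Lemma 1 adjusts phases but leaves the machines running at different speeds. To merge the speeds, we let the bus angle jump repeatedly by a fixed amount $\chi\in(0,2\pi)$, with slowly growing dwell times.

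Given $T,T'>0$ and an integer $Q\ge1$, put $t_0=0$ and $t_{i+1}=t_i+T+iT'$ for $0\le i<Q$, and put $t_{Q+1}=\infty$. Define

$$\theta_\chi(t)\triangleq i\chi\quad\text{for }t\in[t_i,t_{i+1}),\qquad S(\chi)\triangleq\frac{\sin(\chi/2)}{\chi/2}\in(0,1).$$

**Lemma 2 (Common braking profile).** *Fix $\chi\in(0,2\pi)$, $0<M_-\le M_+$, and $d_->0$. There is $\epsilon>0$ such that the following holds if $T$ is small enough, then $T'$ is small enough, and then $Q$ is large enough.*

*For every $M\in[M_-,M_+]$ and $d\ge d_-$, there is a bounded continuous function $\alpha:[0,\infty)\to\mathbb R$, smooth on each closed dwell interval, such that $\dot\alpha(0)>1/d_-$, $\dot\alpha(t_i^+)\ge\dot\alpha(t_i^-)$ at every jump, and*

$$M\ddot\alpha+d\dot\alpha+\sin(\alpha-\theta_\chi)\ge S(\chi)+\epsilon\quad\text{between jumps}.\tag{9}$$

*Proof.* Write $S=S(\chi)$ and $x_\pm=(\pi\pm\chi)/2$. The mean of $\sin$ over $[x_-,x_+]$ is $S$. Hence

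$$g_0(x)\triangleq\int_{x_-}^x(S-\sin s)\,\mathrm ds$$

vanishes at both endpoints. Its derivative has the sign pattern $+,-,+$ and is negative at $\pi/2$. So $g_0$ has a unique minimizer, which lies in $(\pi/2,x_+)$, and its minimum is negative.

Choose a smooth $\zeta$ with $\zeta(x_-)=0$, $\zeta(x_+)=-1$, and $\zeta'=1$ on $[\pi/2,x_+]$. Put $g\triangleq g_0+\epsilon\zeta$ and $H_\infty\triangleq-\min g$. There is $c>0$ such that, for all small $\epsilon$, the minimum of $g$ is attained only in the interior and $H_\infty+g\ge c$ on $[x_-,\pi/2]$.

For $H\ge H_\infty$, consider the increasing motion that starts at $x_-$ and satisfies

$$\tfrac12M\dot x^2=H+g(x).$$

Along this motion,

$$M\ddot x+d\dot x+\sin x=S+\epsilon\zeta'(x)+d\dot x.$$

On $[\pi/2,x_+]$, the right-hand side is at least $S+\epsilon$. On $[x_-,\pi/2]$ we have $d\dot x\ge d_-\sqrt{2c/M_+}$, so the same bound holds for small $\epsilon$. Fix such an $\epsilon$.

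For $H>H_\infty$, the motion reaches $x_+$ after the time $\sqrt M\,\Theta(H)$, where

$$\Theta(H)\triangleq\int_{x_-}^{x_+}\frac{\mathrm dx}{\sqrt{2(H+g(x))}}.$$

Since the smooth function $g$ has an interior minimum, $\Theta$ is a continuous decreasing bijection from $(H_\infty,\infty)$ onto $(0,\infty)$. For $H=H_\infty$, the motion exists for all time and stays below the first minimizer of $g$.

Set $H_i\triangleq\Theta^{-1}\big((T+iT')/\sqrt M\big)$ for $i<Q$, and $H_Q\triangleq H_\infty$. On the $i$-th dwell interval, let $\alpha=i\chi+x$, where $x$ is the motion at level $H_i$ started at time $t_i$. This function is bounded and satisfies (9). It is continuous because $x_+-x_-=\chi$.

The quantity $\frac12M\dot\alpha^2$ equals $H_i$ at the start of interval $i$ and $H_i-\epsilon$ at its end. It remains to make $H_0$ large and to ensure $H_i-H_{i+1}\le\epsilon$ for all $i<Q$.

A small $T$ makes $H_0$ large. On $[T/\sqrt{M_+},\infty)$, the function $\Theta^{-1}$ is uniformly continuous and tends to $H_\infty$. So a small $T'$ gives the required inequality for $i<Q-1$, and a large $Q$ gives it for $i=Q-1$. All three choices are uniform in $M\in[M_-,M_+]$. ∎

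**Theorem 1 (Decentralized certificate for resynchronization).** *Let $|\rho_k|<1$ for all $k$. Suppose there are $\chi\in(0,2\pi)$ and $\Omega\in\mathbb R$ such that*

$$-S(2\pi-\chi)\le\rho_k-d_k\Omega\le S(\chi),\qquad k=1,\dots,N.\tag{10}$$

*Then the area (2) is resynchronizable for all inertias $M_k>0$.*

*Proof.* Let $\mathcal S$ be the closure of the set reachable from $\mathbb T_0\times\{\nu\}$. By Lemma 1, $\mathcal S\subset\mathcal R$ for every initial state. The set $\mathcal S$ is forward invariant. It is also invariant under a common rotation of all angles, because the input can be rotated with them.

For a frequency $\Omega'$ with all $|\rho_k-d_k\Omega'|<1$, define the circle of locked states

$$\mathcal O(\Omega')\triangleq\big\{(\theta,\omega):\ \theta_k=\psi+\arcsin(\rho_k-d_k\Omega'),\ \omega_k=\Omega',\ \psi\in\mathbb T\big\}.$$

If $\mathcal S$ meets such a circle, it contains it. We must show that $\mathcal O(0)\subset\mathcal S$.

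In Steps 1–3 we use the frame rotating at $\Omega$. By rotation invariance, $\mathcal S$ is a fixed set in this frame too. The loadings become $\rho'_k=\rho_k-d_k\Omega$, and the prepared speeds become $\rho'_k/d_k$.

*Step 1: barriers.* Choose $M_\pm$ and $d_-$ to cover all machines. Apply Lemma 2 to $\chi$ and to $2\pi-\chi$, with the same dwell times and the smaller of the two margins $\epsilon$. For a given machine, call the resulting functions $\alpha$ and $\tilde\alpha$.

Put $\beta=2\pi\ell-\tilde\alpha$, with an integer $\ell$ so large that $\beta>\alpha$ at all times. Since $\theta_{2\pi-\chi}=-\theta_\chi$ modulo $2\pi$,

$$M\ddot\beta+d\dot\beta+\sin(\beta-\theta_\chi)\le-S(2\pi-\chi)-\epsilon.$$

Also, $\dot\beta(0)<-1/d_-$, and $\dot\beta$ can only jump downward.

Choose $A<1$ with $1-A<\epsilon$ and $A>\max_k|\rho_k'|$. Apply the common input $u=Ae^{\mathrm j\theta_\chi}$.

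*Step 2: shooting.* For one machine, consider the solution of

$$M\ddot\theta+d\dot\theta+A\sin(\theta-\theta_\chi)=\rho',\qquad\theta(0)=\varphi\in[\alpha(0),\beta(0)],\qquad\dot\theta(0)=\rho'/d.$$

We claim that it crosses whichever barrier it touches first. Suppose the first contact is with $\alpha$, at time $t^*$, and put $e=\theta-\alpha$.

If $t^*=0$, then $\dot e(0)<0$. Otherwise $\dot e(t^{*+})\le\dot e(t^{*-})\le0$, because $\dot\alpha$ only jumps upward. If $\dot e(t^{*+})=0$, then (9) and (10) give

$$M\ddot e(t^{*+})\le\rho'+(1-A)-S(\chi)-\epsilon<0.$$

In every case, $e<0$ immediately after $t^*$. The argument for $\beta$ is symmetric.

Let $\mathcal A$ be the set of $\varphi$ for which there is a time $t$ with $\theta(t)<\alpha(t)$ and $\theta<\beta$ on $[0,t]$. Define $\mathcal B$ symmetrically. These sets are disjoint and relatively open, and they contain $\alpha(0)$ and $\beta(0)$, respectively. By connectedness, some $\varphi$ lies in neither. By the claim, its solution never touches a barrier, so it is bounded.

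After $t_Q$, the machine is an autonomous damped pendulum. LaSalle's principle [17], applied to its energy, shows that a bounded solution converges to an equilibrium.

Select such a $\varphi$ for every machine, with the same choice for twins. The resulting phase vector lies in $\mathbb T_0$. Hence $\mathcal S$ contains a state in which every machine is at rest, with $x_k\triangleq\theta_k-Q\chi$ satisfying $\sin x_k=\rho_k'/A$.

*Step 3: leaving the saddles.* Some of these equilibria may be unstable. Raise the voltage magnitude from $A$ to $1$.

Suppose $\rho'_k>0$ and put $x^\star=\arcsin\rho'_k$. Then $x_k\in(x^\star,\pi-x^\star)$ modulo $2\pi$. The potential $U(x)=-\rho_k'x-\cos x$ increases on this interval, so

$$U(x_k)<U(\pi-x^\star)<U(-\pi-x^\star).$$

The machine is therefore confined between two neighboring saddles and converges to $x^\star$. The case $\rho'_k<0$ is symmetric.

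Basins of attraction are open, so these conclusions survive a small nonzero shift of the bus angle. Such a shift also places every machine with $\rho'_k=0$ at rest away from its saddle, and hence inside its well. Thus $\mathcal O(\Omega)\subset\mathcal S$.

*Step 4: returning to nominal frequency.* By convexity, $|\rho_k-sd_k\Omega|<1$ for all $s\in[0,1]$. The set of $s\in[0,1]$ with $\mathcal O(s\Omega)\subset\mathcal S$ is closed and contains $1$.

This set is also open. The locked solution under $u=e^{\mathrm js'\Omega t}$ is exponentially stable and depends continuously on $s'$. For $s'$ near $s$, its basin therefore contains a point of $\mathcal O(s\Omega)$. Consequently the set is all of $[0,1]$, and $\mathcal O(0)\subset\mathcal S$. ∎

**Theorem 2 (Obstruction for every controller).** *For two machines $k\ne l$, let $f(\delta)\triangleq|1/d_k-e^{\mathrm j\delta}/d_l|$, and let $\bar f$ be its mean over a period. Let $F$ be the periodic primitive of $f-\bar f$ with $\max F=0$. Suppose that*

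$$\epsilon\triangleq\nu_k-\nu_l-\bar f>0,\qquad \tau\triangleq\frac{M_k}{d_k}=\frac{M_l}{d_l}>\frac{2\max|F|}{\epsilon^2}.$$

*Then there is a nonempty open set of initial states from which $\omega_k-\omega_l$ stays above a positive constant for all time, under every measurable input $u(t)\in\mathbb D$.*

*Proof.* Put $\delta=\theta_k-\theta_l$. Divide the two equations in (2) by their dampings and subtract. Since $|u|\le1$,

$$\tau\ddot\delta+\dot\delta\ge\nu_k-\nu_l-f(\delta)=\epsilon-F'(\delta).$$

Thus $W\triangleq\frac12\tau\dot\delta^2+F(\delta)$ satisfies $\dot W\ge\dot\delta(\epsilon-\dot\delta)$ whenever $\dot\delta>0$.

Choose $0<c<\frac12\tau\epsilon^2-\max|F|$, and consider the open set $\{\dot\delta>0,\ W>c\}$. On its closure, $\dot\delta\ge\sqrt{2c/\tau}$. On its boundary, $W=c$ and

$$\tfrac12\tau\dot\delta^2\le c+\max|F|<\tfrac12\tau\epsilon^2.$$

Hence $\dot W>0$ near the boundary, and no solution leaves the set. ∎

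**Corollary 1 (Loading limits).** *Let $|\rho_k|<1$ for all $k$.*

1. *If $\max_k|\rho_k|\le2/\pi$, then (10) holds, so the area is resynchronizable for all inertias and dampings. No larger constant has this property.*
2. *If the loadings are all nonnegative or all nonpositive, then (10) holds.*
3. *Under uniform damping, the area is resynchronizable for all inertias if and only if*
$$\max_k\rho_k-\min_k\rho_k\le4/\pi.\tag{11}$$
*In that case (10) holds.*

*Proof.* Since $S(\pi)=2/\pi$, take $\chi=\pi$ and $\Omega=0$ in the first case. In the second case, take $\Omega=0$ and $\chi$ close to $0$ or to $2\pi$. Under (11) with $d_k=d$, take $\chi=\pi$ and let $d\,\Omega$ be the midpoint of the extreme loadings.

Conversely, suppose $d_k=d_l=d$ and $\rho_k-\rho_l=4/\pi+\Delta$ with $\Delta>0$. Then $f(\delta)=2|\sin(\delta/2)|/d$ and $\bar f=4/(\pi d)$, and direct integration gives

$$\max|F|=\frac8d\Big(\sqrt{1-4/\pi^2}-\frac2\pi\arccos\frac2\pi\Big)<\frac2d.$$

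So Theorem 2 applies whenever

$$M_k=M_l\ge4d^2/\Delta^2.\tag{12}$$

This proves the necessity of (11). The choice $\rho_k=-\rho_l>2/\pi$ proves sharpness in the first statement. ∎

### C. Closed-loop analysis

The converter can form its full voltage only while $v\ge v_{\min}$. Let $z_{ab}$ be the $L^1$ norm of the impulse response of (5) from $i_b$ to $v_a$.

**Assumption 2 (DC ride-through).** The dc grid satisfies

$$q\triangleq\max_a\frac{2\sum_bz_{ab}I_b}{\bar v_a}<1.$$

This is a rating condition and does not involve the inertias or dampings. It holds, for instance, when $G_{\rm dc}$ is large enough; this matrix may include a fast dc voltage droop.

We now construct the supervisor of an area that satisfies (10), using only the data of that area.

*Local region.* Fix $\gamma>0$, and linearize (2) and (6) at $\hat x=0$ with $\hat v=0$. Put $c_k=\sqrt{1-\rho_k^2}$. Along the linearization,

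$$\frac{\mathrm d}{\mathrm dt}\sum_k\frac{\mu_k}{2}\Big(\hat\delta_k^2+\frac{M_k\omega_k^2}{c_k}\Big)=-\frac\gamma2\Big(\sum_k\mu_k\hat\delta_k\Big)^2-\sum_k\frac{\mu_kd_k\omega_k^2}{c_k}.$$

Since $\omega\equiv0$ forces $\hat\delta\equiv0$, the linearization is Hurwitz.

Hence there are a quadratic norm $\|\cdot\|$ and constants $r,\lambda,c>0$ with the following properties. The ball $\|\hat x\|\le2r$ lies in $\{|\hat\delta_k|<\pi\text{ for all }k\}$. On this ball, under (6) with $\sigma=1$,

$$D^+\|\hat x\|\le-\lambda\|\hat x\|+c\,\eta|\hat v|,\qquad|p-p^\star|\le\bar p\,\|\hat x\|/r.\tag{13}$$

Here $D^+$ is the upper right derivative. The second bound holds for small $r$ because $p$ is Lipschitz in $\hat x$. Define $\eta_{\max}\triangleq\lambda r/(c\bar v)$.

*Maneuvers.* A maneuver is a smooth function $w:[0,T_w]\to\mathbb D$ with $T_w\ge1$ and $w(0)=w(T_w)=1$. To execute it, the ILC freezes $\theta_{\rm c}$ and applies $m=w(t)e^{\mathrm j\theta_{\rm c}}$.

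Under any input, every solution of (2) eventually stays in the compact set

$$\mathcal K\triangleq\{\hat x:|\omega_k|\le1+2/d_k\text{ for all }k\}.$$

Suppose $\sigma=1$. By Theorem 1 and approximation of the input in $L^1$, each $\hat x\in\mathcal K$ is steered into $\{\|\hat x\|<r\}$ by some maneuver. The same maneuver works on a compact neighborhood of $\hat x$. Finitely many such neighborhoods cover $\mathcal K$.

Assign to each state in $\mathcal K$ the maneuver of the first neighborhood that contains it. Outside $\mathcal K$, assign $w\equiv1$ with $T_w=1$.

*Supervised HAC.* The supervisor starts idle, and while it is idle the ILC runs (6). Whenever it is idle and $\|\hat x\|\ge2r$, it executes the maneuver assigned to $\hat x$ and then becomes idle again.

**Theorem 3 (Main result: global stability and its limit).** *Consider the hybrid grid (2), (3), (5) under Assumptions 1 and 2.*

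1. *Suppose every area satisfies (10), for example because all $|\rho_k|\le2/\pi$. Let each ILC use supervised HAC with any $\gamma>0$ and $0\le\eta\le\eta_{\max}$. Then the operating point is Lyapunov stable and attracts every solution. Each solution involves finitely many maneuvers.*
2. *Suppose some area satisfies the hypotheses of Theorem 2. Then no control of the converters and dc sources, centralized or not, makes the operating point almost globally attractive.*

*In particular, if damping is uniform within each area, the grid can be globally stabilized for every choice of inertias if and only if every area satisfies (11).*

*Proof.* The vector fields grow at most linearly and each maneuver lasts at least one time unit. So solutions exist for all time. Define

$$\xi\triangleq\max_a\frac{|\hat v_a|}{\bar v_a},\qquad\iota\triangleq\max_a\frac{|i_a-i_a^\star|}{2I_a},\qquad X\triangleq\max_a\frac{\|\hat x_a\|}{r_a}.$$

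Let $\hat y$ be the error state of (5). The definition of $q$ gives, for a constant $C$,

$$\sup_{[0,t]}\xi\le C|\hat y(0)|+q\sup_{[0,t]}\iota,\qquad\limsup\xi\le q\limsup\iota.\tag{14}$$

By (4), $\iota\le1$ at all times. Hence there is a time $t^*$ after which $\xi<1$, every $\sigma$ equals $1$, and every area stays in its set $\mathcal K$.

Whenever $\xi\le1$, (13) shows that an area with an idle supervisor satisfies

$$D^+\|\hat x\|\le-\lambda(\|\hat x\|-r\xi).\tag{15}$$

A maneuver started after $t^*$ ends with $\|\hat x\|<r$. Inequality (15) then keeps $\|\hat x\|\le r$, so no further maneuver occurs in that area. Thus all supervisors are eventually idle forever.

When they are all idle and $\xi\le1$, (4) and (13) give

$$|i-i^\star|\le\frac{|p-p^\star|}{v}+\frac{|p^\star||\hat v|}{v\,v_{\rm r}}\le I(X+\xi),$$

so $\iota\le(X+\xi)/2$. By (15), $\limsup X\le\limsup\xi$. Then (14) yields $\limsup\xi\le q\limsup\xi$. Therefore $\xi$, $X$, $\iota$, and $\hat y$ all tend to zero.

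For stability, start within distance $\epsilon$ of the operating point. As long as $\xi\le1$ and $X<2$, (15) gives $\sup X\le X(0)+\sup\xi$. Substituting in (14) gives $(1-q)\sup\xi=O(\epsilon)$. For small $\epsilon$, the two thresholds are therefore never reached, and all errors remain $O(\epsilon)$. This proves the first statement.

The second statement follows from Theorem 2, because (3) keeps $u$ in $\mathbb D$ under any control and a nonempty open set has positive measure. The final equivalence follows from Corollary 1 and (12). ∎

**Corollary 2 (Disturbances, line dynamics, and turbines).** *Fix a grid and a controller as in the first statement of Theorem 3.*

1. *Add a bounded measurable disturbance $\Delta(t)$ to the right-hand sides of (2) and (5). There are $\epsilon_0,C>0$ such that, if $\bar\Delta\triangleq\limsup|\Delta|\le\epsilon_0$, then every solution involves finitely many maneuvers, and its distance to the operating point has limit superior at most $C\bar\Delta$.*
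2. *Let each feeder be a line with $R_k,X_k>0$, and restore its dynamics:*
$$\frac{X_k}{\omega_{\rm r}}\,\dot i_k=\Big(1+\frac{\omega_k}{\omega_{\rm r}}\Big)e_k-Vu-(R_k+\mathrm jX_k)i_k,$$
*with $P_{{\rm e},k}=\operatorname{Re}(\bar e_ki_k)$ and $p=-V\sum_k\operatorname{Re}(\bar ui_k)$. Let a part $\kappa_k\omega_k$ of $D_k\omega_k$ act through a first-order turbine lag with time constant $\tau_{{\rm g},k}$. If all $1/\omega_{\rm r}$ and $\tau_{{\rm g},k}$ are small enough, with the other data fixed, then every solution converges to the operating point.*

*Proof.* For small $\epsilon_0$, we still eventually have $\xi<1$ and $\hat x\in\mathcal K$. The finitely many maneuvers still steer their compact neighborhoods into $\{\|\hat x\|<r\}$. Inequality (15) acquires a term $O(|\Delta|)$, which cannot drive $\|\hat x\|$ from $r$ to $2r$. The last estimate becomes $\limsup\xi\le q\limsup\xi+O(\bar\Delta)$. This proves the first statement.

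For the second, let $\epsilon$ be the largest of the small parameters. Let $z$ collect the differences $i_k-(e_k-Vu)/(R_k+\mathrm jX_k)$ and the differences between the lag outputs and $\kappa_k\omega_k$. The model then has the form in the first statement, with $|\Delta|=O(|z|)$.

Each component of $z$ obeys a stable first-order equation. Its gain from $|\omega|+|\dot\omega|+|\dot u|$ is $O(\epsilon)$. The signal $u$ is locally Lipschitz in time because maneuvers begin and end at $w=1$, and $|\dot u|=O(1+|\hat v|+|\dot v|)$.

By (2), (4), and (5), the signals $\omega,\dot\omega,\hat v,\dot v$ are $O(1+\sup|z|)$ up to decaying transients. The same bounds hold for limits superior, with constants independent of $\epsilon$. For small $\epsilon$, it follows that $z$ is bounded and $\limsup|z|=O(\epsilon)$. So the first statement applies.

Once all supervisors are idle and $\sigma=1$, we have $|\omega|+|\dot\omega|+|\dot u|=O(X+\xi+|z|)$. The first statement now gives $\limsup|z|\le O(\epsilon)\limsup|z|$. Hence $z\to0$, and the solution converges. ∎

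**Remark 1 (Stability conditions).** First, no COI model can detect the limit. Two otherwise equal machines with loadings $\pm\rho$ aggregate into an unloaded machine for every $\rho$.

Second, the obstruction does not require unusual inertia. At 50 Hz, two machines with inertia constant 5 s, damping 10 p.u., transfer limit 1.25 p.u., and loadings $\pm0.8$ satisfy (12).

Third, the constant comes from a half-angle law. On two equal machines, the bus voltage that brakes the relative motion most strongly is $u=\pm e^{\mathrm j(\theta_k+\theta_l)/2}$. It exerts $|\sin(\delta/2)|$ on each machine, and the mean of this function is $2/\pi$. Theorem 1 shows that additional machines and unequal parameters do not lower this limit.

Last, for a given area with non-uniform damping, we do not claim that (10) is necessary.

**Remark 2 (Control implementation).** The supervisor needs the model and the rotor states of its own area. The jump sequence in Lemma 2 depends only on $\chi$ and on bounds for inertia and damping, and not on $N$. The phase preparation and the finite set of maneuvers, however, come from limiting and compactness arguments. We give no bound on their duration or on the tolerance $\epsilon_0$. The first part of Corollary 2 covers sufficiently weak ties between feeders and small load errors, but not strongly meshed areas. As in [1], converter current limits are not modeled.

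## IV. Conclusions and Outlook

We studied star-shaped areas of classical machines around converter-formed buses, connected by a dc grid that rides through power swings. Supervised HAC stabilizes such a grid globally whenever all loadings are at most $2/\pi$ in magnitude, and no controller that respects the voltage bound can improve this constant. Under uniform damping, a loading spread of at most $4/\pi$ is necessary and sufficient for global stabilizability at all inertias. Three questions remain open: 1) the exact criterion for non-uniform damping, 2) the limit for strongly meshed areas and slow turbines, and 3) maneuvers that are fast and respect current limits.
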